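\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathcal H}
\newcommand{\CC}{\mathcal C}
\newcommand{\Ball}{\mathcal B}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{SkeIn: Sketched Least Squares Is Nearly Memory-Optimal for Hawkes Processes with Finite-Support, $\frac12$-H\"older Parametric Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast inference for parametric Hawkes processes replaces the events by precomputed tables, which can be far larger than the number of parameters. We determine how much memory is really needed. Consider a subcritical linear Hawkes process of fixed dimension, and any family of finite-support, uniformly $\frac12$-H\"older kernels with polynomial covering numbers. We characterize the minimax error of one-pass algorithms with $S$ bits of memory, up to polylogarithmic factors in $S$ and in the observation time $T$. The error is governed by the sum of the $S$ largest eigenvalues of a prior covariance on the family. It is attained by SkeIn, an information-theoretic procedure that precomputes a few directional derivatives of the least-squares loss. Up to the same factors, one pass of SkeIn with $KS$ bits matches every $K$-pass algorithm with $S$ bits. The characterization fails for every H\"older exponent below $\frac12$. For Raised Cosine or Gaussian kernels with bounded slope and unknown latency, width and height, the squared error is $T^{-1}+(ST)^{-3/4}$ up to logarithms, once $S$ exceeds a power of $\log T$. These three-parameter kernels thus need about $T^{1/3}$ bits to reach the parametric rate in one pass. Parametric families of completely monotone kernels need only polylogarithmic memory.
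\end{abstract}

\section{Introduction}

Multivariate Hawkes processes \citep{hawkes} describe streams of events in which each event raises the rate of later ones. The time course of this influence is given by a kernel. Exponential kernels are popular because their intensity can be updated recursively, but they peak at lag zero. In neuroscience and finance, the quantity of interest is often a latency, and the kernel must then be a bump at an unknown position.

Such kernels can be fitted in three ways. Likelihood and EM methods keep a few parameters and read the events many times. Online methods read them once \citep{hall,yang}. Least-squares methods \citep{rbs,bacry} first reduce the events to precomputed constants. FaDIn \citep{fadin} brought this last strategy to general parametric kernels with finite support, by tabulating pairs of events on a grid of lags. Its iterations have a cost independent of the number of events. Its tables, however, have the size of a non-parametric model, even for a kernel with three parameters. \citet{fadin} point out the resulting trade-off between accuracy and cost. It is natural to ask whether the trade-off belongs to the method or to the problem. Which kernel families need a large table, and could another kind of algorithm do without one?

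The statistical theory of Hawkes processes does not address this question. \citet{davis} obtain rates, asymptotic normality and efficiency comparisons for least squares and other estimating equations, with no constraint on memory. Memory bounds for one-pass non-parametric regression \citep{quan} concern a setting where the estimate itself is long to write down. A parametric estimate fits in $O(\log T)$ bits.

For independent samples, trade-offs between memory and sample size are known in specific problems, including sparse means, sparse regression and planted items in a stream \citep{shamir,sd,bgmnw,lz}. The closest lower bound is that of \citet{ds}. It applies to hypotheses with nearly uncorrelated likelihood ratios and a signal polynomially small in their number, whereas a parametric family is correlated at every scale. General descriptions of bounded-memory learning, based on statistical queries, lose polynomial factors \citep{svw,glm}. For worst-case streams with insertions and deletions, \citet{lnw} show that linear sketches are universal, but such streams are not statistical samples. We know of no earlier result that gives the memory-constrained minimax rate, up to logarithms, for every parametric family in a smoothness class, even with independent data.

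This paper gives such a result for linear Hawkes processes of fixed dimension with finite-support, $\frac12$-H\"older kernels. We attach to each parametric family a modulus that depends only on its $L^2$ geometry. We prove that it bounds the error of every multi-pass algorithm from below. We then attain it, up to logarithmic factors, by a one-pass procedure named SkeIn, built from least-squares precomputations. Finally, we compute the rates for usual families. The cost turns out to come from the unknown latency and not from the loss of the Markov property: power laws are cheap, while bumps require polynomial memory.

\section{Sketched Inference for Hawkes processes (SkeIn)}

We first define the model and the memory constraint, then the procedure and its guarantees.

\subsection{Hawkes processes and streaming algorithms}

The length of the kernel support is taken as the unit of time. Let $\HH=\mathbb R^p\times L^2([0,1])^{p\times p}$, with Hilbert norm $\|\cdot\|$ and closed balls $\Ball(x,\eps)$. For $u=((u_i),(u_{ij}))\in\HH$, with $u_{ij}$ extended by zero outside $[0,1]$, put
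\[
\lambda_i(t;u)=u_i+\sum_{j=1}^p\int_{(0,t)}u_{ij}(t-s)\dd N^j_s .
\]
We write $\|u\|_\infty$ for the largest of the $|u_i|$ and $\sup|u_{ij}|$. Let $\Pi_L$ be the orthogonal projection that keeps the $u_i$ and averages each $u_{ij}$ over $L$ equal cells.

Under $\PP_\theta$, with $\theta=(\mu,\phi)$, the process $N$ starts empty at time $0$ and has intensities $\lambda_i(t;\theta)$. It is observed up to an integer time $T$. Fix $B\ge2$ and $\rho\in(0,1)$. Let $\CC$ be the convex set of parameters whose kernels are continuous on $[0,1]$ and which satisfy
\[
B^{-1}\le\mu_i\le B,\qquad 0\le\phi_{ij}\le B,\qquad \sum_{i}\int_0^1\phi_{ij}\le\rho .
\]
A model is a nonempty set $\Theta\subset\CC$. We use two assumptions.
\begin{itemize}
\item[(E)] For every integer $T\ge2$, $\Theta$ contains a $1/T$-net $\Theta_T$ with at most $T^d$ points.
\item[(H)] $|\phi_{ij}(x)-\phi_{ij}(y)|\le B|x-y|^{1/2}$ for all $\theta\in\Theta$ and $x,y\in[0,1]$.
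\end{itemize}
Assumption (E) says that the family is parametric. It holds for any H\"older image of a bounded subset of a Euclidean space. No identifiability or differentiability of the parametrization is needed. Throughout, $c$, $C$ and $T_0$ are positive constants that depend only on $(p,B,\rho,d)$, and on the exponents $\beta$ and $\gamma$ where these appear. We assume $T\ge T_0$ and set
\[
b=\lceil\log^{10}T\rceil .
\]

A \emph{$(K,S)$-algorithm} has a state of $S$ bits and makes $K$ passes over the data. A pass consists of steps $k=1,\dots,T$. At step $k$, the new state is a measurable function of the old state and of the events in $(k-2,k]$. This window contains everything needed to evaluate any intensity on $(k-1,k]$. The update function is arbitrary, and may depend on the pass, on $k$ and on a random seed. The output $\widehat\theta\in\HH$ is a function of the final state and the seed. This is the model of \citet{ds}, with free access to recent events. Only the memory carried between steps is counted. The minimax error is
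\[
R(T,S,K)=\inf\Big\{\eps:\ \text{some $(K,S)$-algorithm has }\inf_{\theta\in\Theta}\PP_\theta\big(\|\widehat\theta-\theta\|\le\eps\big)\ge\tfrac9{10}\Big\}.
\]

\subsection{SkeIn}\label{sec:skein}

SkeIn makes one pass and takes a target accuracy $\eps$ as input. It has three ingredients, whose tuning is given in Appendix~\ref{app:upper}.

\medskip\noindent\textbf{Cycles.} The process starts afresh after each empty interval $(k-1,k]$. These intervals cut the data into independent, identically distributed cycles. In each cycle we keep only the initial portion $(0,\zeta]$, which ends with the cycle or at its $m$-th event, whichever comes first. Here $m$ is of order $\log T$.

\medskip\noindent\textbf{Loss and precomputations.} A least-squares fit on a grid of polylogarithmic size gives a pilot estimate $\theta_0$. On later cycles, SkeIn accumulates
\begin{equation}\label{eq:G}
G(u)=\sum_{i=1}^p\int_0^\zeta\lambda_i(t;u)\big(\mathrm dN^i_t-\lambda_i(t;\theta_0)\dd t\big)
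\end{equation}
for $u$ in a basis of a small subspace $U\subset\HH$. The quantity $-2G(u)$ is the derivative at $\theta_0$, in the direction $u$, of the loss $\sum_i(\int\lambda_i^2\dd t-2\int\lambda_i\dd N^i)$. It is thus a linear sketch of the continuous-time version of the FaDIn tables.

\medskip\noindent\textbf{Elimination.} The data are used in $O(\log^2T)$ successive rounds. After each round, the points of $\Theta_T$ that disagree with the sketch are discarded. The next subspace $U$ is chosen to separate a fixed fraction of the pairs of candidates that remain to be told apart. The list of candidates is a function of the stored sketches and is not itself stored.

\subsection{Impact of the memory constraint}

For a positive operator $\Sigma$ of finite rank, let $\|\Sigma\|_{(s)}$ be its Ky Fan norm, the sum of its $s$ largest eigenvalues. A \emph{prior} is a finitely supported probability measure $\pi$ on $\HH$, and $\Sigma_\pi$ is its covariance operator. We call $\pi$ \emph{$\eps$-spread} if $\pi(\Ball(x,\eps))\le2/3$ for every $x\in\HH$. With $\sup\emptyset=0$, define
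\begin{equation}\label{eq:omega}
\omega(s,t)=\sup\big\{\eps>0:\ \text{some $\eps$-spread prior $\pi$ on $\Theta$ has }\|\Sigma_\pi\|_{(s)}\le1/t\big\}.
\end{equation}
Such a prior is uncertain at scale $\eps$, yet each of its $s$-dimensional projections stays below the noise level. The modulus $\omega$ is nonincreasing in both arguments.

\begin{theorem}\label{thm:main}
Assume {\rm(E)} and {\rm(H)}. For all $T\ge T_0$ and all integers $S,K\ge1$,
\begin{align}
R(T,S,K)&\ \ge\ \omega(KS,\,bT)-1/T,\label{eq:low}\\
R(T,bS,1)&\ \le\ 3\,\omega(S,\,T/b)+1/T.\label{eq:up}
\end{align}
The upper bound is achieved by SkeIn.
\end{theorem}

For $K=1$, the two bounds determine the minimax error of each family, up to polylogarithmic factors in time and memory. They also show that passes can be exchanged for precomputation.

\begin{corollary}\label{cor:univ}
Under {\rm(E)} and {\rm(H)}, SkeIn achieves
\[
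R(2b^2T,\,2bKS,\,1)\le3R(T,S,K)+4/T .
\]
\end{corollary}

The right-hand side covers any implementation of maximum likelihood, EM, stochastic gradient descent or a recurrent network that reads the events in order $K$ times and carries $S$ bits.

Theorem~\ref{thm:main} follows from two propositions, which also apply to some families outside (H).

\begin{proposition}\label{prop:low}
Let $\pi$ be an $\eps$-spread prior on $\CC$ with at most $T^d$ atoms and mean $\bar\theta$. Write $h=\theta-\bar\theta$. Suppose that $\|\Sigma_\pi\|_{(KS)}\le4/(bT)$ and that
\begin{itemize}
\item[\rm(P1)] $\E_\pi\big(h_{ij}(x)-h_{ij}(y)\big)^2\le B^2|x-y|$ for all $i,j$ and $x,y\in[0,1]$;
\item[\rm(P2)] $\pi\big(\|h\|_\infty\le\log^{-4}T\big)\ge0.99$.
\end{itemize}
Then every $(K,S)$-algorithm has $\E_\pi\PP_\theta(\|\widehat\theta-\theta\|\le\eps)\le0.8$.
\end{proposition}

\begin{proposition}\label{prop:up}
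Inequality \eqref{eq:up} holds, and is achieved by SkeIn, under {\rm(E)} and
\begin{itemize}
\item[\rm(A)] $\|\theta-\Pi_L\theta\|^2\le p^2B^2/L$ for all $\theta\in\Theta$ and $L\ge1$.
\end{itemize}
\end{proposition}

The proofs are in Appendix~\ref{app}. For the lower bound, the leading $KS$ principal components of the prior are too weak to be detected at all. Every other direction has variance at most $\Lambda=4/(bTKS)$. We show that the vector of likelihood ratios of a block of data is then close to a sub-Gaussian vector, so that each stored bit conveys little information. This holds for blocks of length nearly $\Lambda^{-1/2}$, on which a linear approximation of the likelihood would be too crude. For the upper bound, a minimax argument turns the absence of a hard prior into a subspace that separates many pairs of candidates.

\section{Scope of the characterization}

We next show that many non-Markov kernels are cheap, and that the exponent in (H) is sharp.

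\subsection{Kernels without latency}

A kernel is completely monotone if $\phi(t)=\int_{[0,\infty)}e^{-xt}\,\varpi(\mathrm dx)$ on $[0,1]$ for some positive measure $\varpi$. Exponentials with unknown decay, their sums, and the power laws $\alpha(t+a)^{-r}$ are examples.

\begin{proposition}\label{prop:cm}
If $\Theta\subset\CC$ satisfies {\rm(E)} and all its kernels are completely monotone, then $R(T,b,1)^2\le C\,T^{-1}\log^{12}T$.
\end{proposition}

\subsection{Sharpness of the smoothness assumption}

\begin{proposition}\label{prop:sharp}
For each $\beta\in(0,\frac12)$, there is a univariate family $\Theta\subset\CC$ that satisfies {\rm(E)}, and {\rm(H)} with exponent $\beta$ in place of $\frac12$, such that, for $S=bT$,
\[
R(T,S,1)\le C\,T^{-1/2}\log T\qquad\text{and}\qquad\omega(S,bT)\ge c\,(bT)^{-2\beta/(2\beta+1)} .
\]
Hence \eqref{eq:low} fails for this family by a power of $T$.
\end{proposition}

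In this example the kernels are so rough that storing the events costs less than the modulus predicts.

\section{Application to latency estimation}

Let $\mathsf k$ be the Raised Cosine $\mathsf k(x)=\frac12(1+\cos\pi x)\mathbf 1_{|x|\le1}$ or the Gaussian $\mathsf k(x)=e^{-x^2/2}$. These are the shapes that \citet{fadin} use for delayed neural responses. For $\gamma\in[0,1]$, let $\Theta^\gamma$ be the set of $\theta\in\CC$ in which each kernel has the form
\[
t\mapsto\alpha\,\mathsf k\Big(\frac{t-t_0}{\sigma}\Big)\ \text{ on }[0,1],\qquad t_0\in[0,1],\quad0<\sigma\le1,\quad0\le\alpha\le\sigma^\gamma ,
\]
with its own latency $t_0$, width $\sigma$ and height $\alpha$. The choice $\gamma=1$ bounds the slope, while $\gamma=0$ bounds only the height.

\begin{theorem}\label{thm:lat}
Let $\Theta=\Theta^\gamma$ and $r_\gamma(s,T)=T^{-1}+(sT)^{-(2\gamma+1)/(2\gamma+2)}$. For all $T\ge T_0$ and $S,K\ge1$,
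\[
R(T,S,K)^2\ge c\,b^{-2}\,r_\gamma(KS,T)\qquad\text{and}\qquad R(T,bS,1)^2\le C\,b\,r_\gamma(S,T).
\]
\end{theorem}

Table~\ref{tab} summarizes the one-pass rates. The theorem also constrains iterative methods. With a bounded slope, an algorithm that keeps only its parameters needs about $T^{1/3}$ passes to reach the parametric rate. With only a bounded height, a one-pass algorithm that reaches this rate needs about as many bits as there are events.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\hline
Parametric family & Squared error with $S$ bits & Bits for the rate $T^{-1}$\\
\hline
Completely monotone & at most $T^{-1}$ & polylogarithmic\\
Latency, bounded slope & $T^{-1}+(ST)^{-3/4}$ & $T^{1/3}$\\
Latency, bounded height & $T^{-1}+(ST)^{-1/2}$ & $T$\\
\hline
\end{tabular}
\caption{One-pass minimax rates for $S\ge b$, up to logarithmic factors.}
\label{tab}
\end{table}

\section{Discussion}

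For finite-support, $\frac12$-H\"older parametric kernels, the memory needed for inference is determined, up to logarithms, by the geometry of the family through \eqref{eq:omega}. Precomputing linear statistics of the least-squares loss is nearly optimal among all streaming algorithms. For the latency families, a table of polynomial size cannot be avoided without extra passes or a loss of accuracy.

The results have several limits. The dimension $p$ is fixed, and the logarithmic factors are not optimized. Errors are worst-case over the family, and the hard latency instances are weak, narrow bumps. The lower bound assumes sequential access to the events. For $K>1$, we match it with one pass and about $KS$ bits, and we do not claim that $K$ passes with $S$ bits always suffice. Finally, we bound the state of SkeIn but not the time or scratch space used to choose its subspaces. A practical version of that step remains to be designed.

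\appendix
\section{Technical details}\label{app}

All $o(1)$ terms refer to $T\to\infty$ and are uniform in $\Theta$, $S$ and $K$. We write $H^2(P,Q)=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ})^2$. The total variation distance is at most $H$, and $H^2$ is at most the $\chi^2$ divergence.

We use the following standard facts. Ky Fan's principle states that
\[
\|\Sigma\|_{(s)}=\max\{\tr(P\Sigma):0\preceq P\preceq I,\ \tr P\le s\},
\]
and that the maximum is attained at a projection. Consequently, $X\mapsto\|\Cov X\|_{(s)}^{1/2}$ is a seminorm on random vectors, bounded by $(\E\|X\|^2)^{1/2}$. Moreover,
\[
\|\Sigma\|_{(D)}\le\max(1,D/s)\|\Sigma\|_{(s)}\qquad\text{and}\qquad\|A\Sigma A^*\|_{(s)}\le\|A\|^2\|\Sigma\|_{(s)} .
\]

\subsection{Cycles and their likelihood}

Let $\tau$ be the first integer $k\ge1$ such that $(k-1,k]$ contains no event. After $\tau$, the process is an independent copy of the original one. This is an integer-time version of the renewal structure of \citet{costa}.

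\begin{lemma}\label{lem:tail}
Uniformly over $\theta\in\CC$, the probability that $(0,\tau]$ contains more than $x$ events is at most $Ce^{-cx}$.
\end{lemma}

\begin{proof}
In the cluster representation \citep{ho}, let $X_k$ be the total size of the clusters whose immigrant falls in $(k-1,k]$. We can couple $X_k\le X_k^*$, where the $X_k^*$ are i.i.d.\ copies of the total progeny of a Poisson$(pB)$ number of Galton--Watson trees with Poisson$(\rho)$ offspring. This law has an exponential moment and an atom at $0$.

Every child is born within one time unit of its parent. Hence the events counted by $X_k$ lie in $(k-1,k-1+X_k]$. Set $W_0=0$ and $W_k=\max(W_{k-1}-1,X_k^*)$. If $W_k=0$, then $(k-1,k]$ is empty. So $\tau$ is at most the return time $\tau^*$ of $W$ to $0$.

The chain $W$ is irreducible on $\mathbb N$, and its law does not depend on $\theta$. It satisfies $\E[e^{cW_k}\mid W_{k-1}]\le e^{-c}e^{cW_{k-1}}+C$. This geometric drift towards a finite set gives $\tau^*$ an exponential moment \citep[Chapter~15]{mt}. The probability in the lemma is at most $\PP(\tau^*>c'x)+\PP(\sum_{k\le c'x}X_k^*>x)$. Both terms are exponentially small in $x$ when $c'$ is small.
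\end{proof}

Choose $m=\lceil C\log T\rceil$ so that a cycle has $m$ or more events with probability at most $T^{-2}$. Let $\zeta$ be the minimum of $\tau$ and the time of the $m$-th event. The \emph{stopped cycle} is the process on $(0,\zeta]$. We denote its law by $Q_\theta$ and its number of events by $\nu$. Then $\nu\le m$ and $\zeta\le\min(m,1+\nu)$, and each moment of $\nu$ is bounded uniformly over $\CC$. With probability at least $1-1/T$, each of the first $T$ cycles has fewer than $m$ events and equals its stopped version.

The intensity $\lambda_i(t;u)$ is a sum of at most $1+\nu$ terms. The Cauchy--Schwarz inequality therefore gives, for every $u\in\HH$,
\begin{equation}\label{eq:path}
\sum_i\int_0^\zeta\lambda_i(t;u)^2\dd t\le(1+\nu)^2\|u\|^2 .
\end{equation}
Fix $\theta\in\CC$ and define the score $\psi(u)=M^u_\zeta$, where
\[
M_t^u=\sum_i\int_0^{t\wedge\zeta}\frac{\lambda_i(s;u)}{\lambda_i(s;\theta)}\big(\mathrm dN_s^i-\lambda_i(s;\theta)\dd s\big).
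\]
For $\theta+h\in\CC$, put $f_h=\mathrm dQ_{\theta+h}/\mathrm dQ_\theta-1$.

\begin{lemma}\label{lem:lik}
Under $Q_\theta$, the following hold.
\begin{itemize}
\item[\rm(a)] $\psi$ is linear, $\E\psi(u)=0$ and $\E\psi(u)^2\le C\|u\|^2$.
\item[\rm(b)] If $m\|h\|\le c$, then $\E(f_h-\psi(h))^2\le Cm^4\|h\|^4$.
\item[\rm(c)] If $m^2\|h\|_\infty\le c$, then $|f_h|\le Cm^2\|h\|_\infty$.
\item[\rm(d)] For each stopped cycle, $\psi(u)$ is the integral of the coordinates $u_i$ and $u_{ij}(x)$ against a signed measure that does not depend on $u$ and has total variation at most $Cm^2$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:path}, $\langle M^u\rangle_\zeta\le B(1+\nu)^2\|u\|^2$, which proves (a). The likelihood formula for point processes \citep{jacod} gives $1+f_h=\mathcal E_\zeta$, where
\[
\mathcal E_t=\exp\Big(-\sum_i\int_0^{t\wedge\zeta}\lambda_i(s;h)\dd s\Big)\prod_{\text{events }(s,i),\ s\le t\wedge\zeta}\Big(1+\frac{\lambda_i(s;h)}{\lambda_i(s;\theta)}\Big).
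\]
Since $\nu,\zeta\le m$ and $\lambda_i(s;\theta)\ge1/B$, this formula gives (c), and the definition of $\psi$ gives (d).

For (b), note that $\mathcal E$ is bounded and solves $\mathcal E=1+\int\mathcal E_-\dd M^h$. Put $a=B(1+m)^2\|h\|^2\le1/16$ and $D=\E\sup_t(\mathcal E_t-1)^2$. Doob's inequality gives $D\le8a(1+D)$, so $D\le16a$. Hence $f_h-\psi(h)=\int_0^\zeta(\mathcal E_--1)\dd M^h$ has second moment at most $aD\le16a^2$.
\end{proof}

Define the Gram operator by $\langle u,\Gamma_\theta u'\rangle=\E_\theta\sum_i\int_0^\zeta\lambda_i(t;u)\lambda_i(t;u')\dd t$.

\begin{lemma}\label{lem:gram}
For $\theta\in\CC$ we have $cI\preceq\Gamma_\theta\preceq CI$. There is a linear map $u\mapsto\Gamma'_\theta[u]$ with $\|\Gamma'_\theta[u]\|\le C\|u\|$ such that, if $\theta+h\in\CC$ and $m\|h\|\le c$,
\[
\|\Gamma_{\theta+h}-\Gamma_\theta-\Gamma'_\theta[h]\|\le Cm^2\|h\|^2 .
\]
\end{lemma}

\begin{proof}
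The upper bound follows from \eqref{eq:path}. With probability at least $c$, the interval $(0,1]$ is empty, and the left side of \eqref{eq:path} equals $\sum_iu_i^2$. For each $j$, with probability at least $c$, the only event in $(0,2]$ has type $j$ and lies in $(0,1]$. The left side of \eqref{eq:path} is then at least $\sum_i\int_0^1(u_i+u_{ij}(x))^2\dd x$. Together these give the lower bound.

Define $\Gamma'_\theta[h]$ by inserting the factor $\psi(h)$ in the expectation that defines $\Gamma_\theta$. The last two estimates follow from Cauchy--Schwarz, \eqref{eq:path} and Lemma~\ref{lem:lik}(a),(b).
\end{proof}

\subsection{An information inequality for correlated hypotheses}

We use the following result of \citet{jayram}, in the form of \citet[Lemma~2]{bgmnw}. Suppose that $J$ players with independent inputs run a blackboard protocol, and that each input has one of two laws, labeled $0$ and $1$. For $z\in\{0,1\}^J$, let $\mathcal T_z$ be the resulting law of the transcript. Then, with a universal constant,
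\begin{equation}\label{eq:jayram}
H^2(\mathcal T_{\mathbf 1},\mathcal T_{\mathbf 0})\le C\sum_{j=1}^JH^2(\mathcal T_{\mathbf e_j},\mathcal T_{\mathbf 0}).
\end{equation}
In the next proof, the reduction to a protocol follows \citet{ds}, and the use of sub-Gaussianity in the last step is in the spirit of \citet{bho}. Steps 2 and 3 remove the need for uncorrelated hypotheses.

\begin{lemma}\label{lem:info}
Let $q=\lceil2\log T\rceil+4$, and let $\pi$ be a probability on $M$ indices $h$. Let $Q_h=(1+f_h)Q$ be probability measures, with $f_h=g_h+e_h$ and $g_h,e_h$ centered under $Q$. Assume that, for some positive numbers $a,\eta,\Lambda,v$,
\begin{itemize}
\item[\rm(i)] $|f_h|\le1/q$ and $\E_Qf_h^2\le a$ for each $h$;
\item[\rm(ii)] $\E_\pi\E_Qe_h^2\le\eta$;
\item[\rm(iii)] $\E_Q(\E_\pi[w_hg_h])^2\le\Lambda\,\E_\pi w_h^2$ for all real vectors $(w_h)$;
\item[\rm(iv)] $\E_\pi g_h(y)^2\le v$ for $Q$-almost every $y$.
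\end{itemize}
Let $n\in\{1,\dots,T\}$ satisfy $naq\le1$. Consider a deterministic algorithm that makes $K$ passes with $S$ bits over $T$ i.i.d.\ samples. Let $P_h$ and $P$ be the laws of its final state under $Q_h$ and $Q$. Then
\[
\E_\pi H^2(P_h,P)\le CT\Big[\eta+KS\Big(\Lambda+\frac{v\log(MT)}n\Big)\Big].
\]
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to one block.} Give $n$ consecutive samples to each of $J=\lceil T/n\rceil\le2T/n$ players, adding unused samples if necessary. The players simulate the algorithm by posting its state in turn. The transcript $\mathcal T$ has $KJS$ bits and contains the final state.

From now on, expectations are taken with all samples drawn from $Q$. For a block $Y_1,\dots,Y_n$, let $\ell_h(t)=\prod_{k\le t}(1+f_h(Y_k))$. Regard $Z=(\ell_h(n)-1)_h$ as a vector of $L^2(\pi)$, whose norm we write $|\cdot|$. Let $Z^{(j)}$ be this vector for block $j$. If only block $j$ is drawn from $Q_h$, the likelihood ratio of the transcript is $1+\E[Z_h^{(j)}\mid\mathcal T]$. By \eqref{eq:jayram},
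\begin{equation}\label{eq:blocks}
\E_\pi H^2(P_h,P)\le C\sum_j\E\big|\E[Z^{(j)}\mid\mathcal T]\big|^2 .
\end{equation}

\emph{Step 2: truncation.} By (i), $\E(1+f_h)^q\le\E e^{qf_h}\le1+q^2a$. For $t\le n$ it follows that
\begin{equation}\label{eq:mom}
\E\ell_h(t)^2\le e,\qquad\E\ell_h(t)^q\le e^q,\qquad\E\big[\ell_h(t)^2\mathbf 1_{\ell_h(t)>e^2}\big]\le e^{4-q}\le T^{-2}.
\end{equation}
Define martingale differences in $L^2(\pi)$ and their quadratic variation by
\[
\xi_t=\big(\ell_h(t-1)\mathbf 1_{\ell_h(t-1)\le e^2}\,g_h(Y_t)\big)_h,\qquad A_t=\sum_{k\le t}\xi_k\otimes\xi_k .
\]
By (iv), $|\xi_t|^2\le\bar v:=e^4v$. By (iii), $\E[\xi_t\otimes\xi_t\mid Y_{<t}]\preceq e^4\Lambda I$.

We now use the trace argument of \citet{aw}. We have $\exp(\xi_t\otimes\xi_t/\bar v)\preceq I+2\,\xi_t\otimes\xi_t/\bar v$. The Golden--Thompson inequality and induction on $t$ give $\E\tr\exp(A_n/\bar v)\le M\exp(2n\Lambda/v)$. Therefore
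\begin{equation}\label{eq:chern}
\PP(\|A_n\|>x)\le T^{-2},\qquad x=e^4\big(2n\Lambda+v\log(MT^2)\big).
\end{equation}
Put $\xi'_t=\xi_t\mathbf 1_{\|A_{t-1}\|\le x}$ and $Z'=\sum_{t\le n}\xi'_t$. Since $Z_h=\sum_t\ell_h(t-1)f_h(Y_t)$, the vector $Z-Z'$ is the sum of the martingale differences
\[
\big(\ell_h(t-1)e_h(Y_t)\big)_h+\big(\ell_h(t-1)\mathbf 1_{\ell_h(t-1)>e^2}\,g_h(Y_t)\big)_h+\xi_t\mathbf 1_{\|A_{t-1}\|>x}.
\]
By orthogonality, (ii), (iv), \eqref{eq:mom} and \eqref{eq:chern},
\begin{equation}\label{eq:rest}
\E|Z-Z'|^2\le Cn(\eta+vT^{-2}).
\end{equation}

\emph{Step 3: $Z'$ is sub-Gaussian.} Let $w\in L^2(\pi)$. Since $A_t$ is increasing, $\sum_t\langle w,\xi'_t\rangle^2\le(x+\bar v)|w|^2$. The inequality $e^{y-y^2/2}\le1+y+y^2/2$ holds for all real $y$ \citep{bt}. Applied conditionally to each increment, it gives
\[
\E\exp\Big(\langle w,Z'\rangle-\tfrac12\sum_t\langle w,\xi'_t\rangle^2\Big)\le\exp\big(\tfrac12ne^4\Lambda|w|^2\big).
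\]
Thus $\E e^{\langle w,Z'\rangle}\le e^{\varsigma^2|w|^2/2}$, where $\varsigma^2=x+\bar v+ne^4\Lambda\le C(n\Lambda+v\log(MT))$.

\emph{Step 4: counting bits.} Let $D_j(z)$ be the Kullback--Leibler divergence from $Q^{\otimes n}$ of the law of block $j$ given $\mathcal T=z$. The Donsker--Varadhan inequality gives
\[
\langle w,\E[Z'^{(j)}\mid\mathcal T=z]\rangle\le D_j(z)+\varsigma^2|w|^2/2 .
\]
Optimizing in $w$ yields $|\E[Z'^{(j)}\mid\mathcal T=z]|^2\le2\varsigma^2D_j(z)$. The mean of $D_j(\mathcal T)$ is the mutual information between block $j$ and $\mathcal T$. The blocks are independent, so these means sum to at most the entropy of $\mathcal T$, which is at most $KJS$. With \eqref{eq:rest}, the right side of \eqref{eq:blocks} is at most $C\varsigma^2KJS+CJn(\eta+vT^{-2})$. This proves the lemma.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:low}}

Put $\kappa=4/(bT)$ and $\Lambda_0=\kappa/(KS)$. Let $P$ be the projection on the $KS$ leading eigenvectors of $\Sigma_\pi$, or on its whole range if its rank is smaller. Let $h'=h-Ph$. Then
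\begin{equation}\label{eq:pca}
\E_\pi\|Ph\|^2\le\kappa\qquad\text{and}\qquad\E_\pi[h'\otimes h']\preceq\Lambda_0I .
\end{equation}

\emph{A pointwise variance bound.} The vectors $h$, $Ph$ and $h'$ lie in the range of $\Sigma_\pi$, a finite-dimensional space whose elements have continuous kernels. Principal components are uncorrelated. So each linear functional on this space has a variance at $h'$ no larger than at $h$, and (P1) also holds for $h'$.

Given $x\in[0,1]$, take an interval of length $\sqrt{\Lambda_0}$ in $[0,1]$ that contains $x$. By \eqref{eq:pca}, the average of $h'_{ij}$ over this interval has second moment at most $\sqrt{\Lambda_0}$. By (P1), its difference from $h'_{ij}(x)$ has second moment at most $B^2\sqrt{\Lambda_0}$. Hence
\begin{equation}\label{eq:point}
\E_\pi h'_{ij}(x)^2\le C\sqrt{\Lambda_0}\qquad\text{and}\qquad\E_\pi(h'_i)^2\le\Lambda_0 .
\end{equation}
Integrating in $x$, we obtain
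\begin{equation}\label{eq:radius}
\E_\pi\|h\|^2\le r^2:=\kappa+C\sqrt{\Lambda_0}\le CT^{-1/2}.
\end{equation}
Assumption (P2) has not been used so far.

\emph{Reduction to independent samples.} It suffices to treat each value of the seed, so we take the algorithm to be deterministic. We simulate it on $T$ i.i.d.\ stopped cycles, storing the current integer time together with its state. On reading a cycle with fewer than $m$ events, the simulator runs the corresponding steps, up to time $T$. It can do so because the unit interval before a cycle is empty. It skips the other cycles.

The simulator makes $K$ passes and uses $S+\lceil\log_2(T+1)\rceil\le CmS$ bits. Under every $\theta\in\CC$, it reproduces the original output with probability at least $1-1/T$.

\emph{Applying Lemma~\ref{lem:info}.} Let $\pi'$ be $\pi$ conditioned on the event
\[
\{\|h\|^2\le100r^2,\ \|h\|_\infty\le\log^{-4}T\}.
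\]
This event has mass at least $0.98$, so $\pi'\le2\pi$. By convexity, $\bar\theta\in\CC$. Take $Q=Q_{\bar\theta}$ and the score $\psi$ at $\bar\theta$, and set
\[
g_h=\psi(h'),\qquad e_h=\psi(Ph)+f_h-\psi(h).
\]
The hypotheses of Lemma~\ref{lem:info} hold for $\pi'$ as follows.
\begin{itemize}
\item Lemma~\ref{lem:lik}(a)--(c) and \eqref{eq:radius} give (i) with $a=Cr^2$.
\item Lemma~\ref{lem:lik}(a),(b) and \eqref{eq:pca} give (ii) with $\eta=C(\kappa+m^4r^4)$.
\item We have $\E_{\pi'}[w_hg_h]=\psi(\E_{\pi'}[w_hh'])$ and $\|\E_{\pi'}[w_hh']\|^2\le2\Lambda_0\E_{\pi'}w_h^2$. This gives (iii) with $\Lambda=C\Lambda_0$.
\item Lemma~\ref{lem:lik}(d), Minkowski's inequality and \eqref{eq:point} give (iv) with $v=Cm^4\sqrt{\Lambda_0}$.
\end{itemize}

If $aqT\le1$, then $H^2(Q_{\bar\theta+h}^{\otimes T},Q^{\otimes T})\le Ta\le1/q$ on the support of $\pi'$, whatever the memory.

Otherwise, take $n=\lfloor1/(aq)\rfloor$, which lies in $\{1,\dots,T\}$. In this case $r^2\ge c/(qT)\ge2\kappa$, so $r^2\le C\sqrt{\Lambda_0}$. It follows that $\eta\le Cm^4\kappa$ and $1/n\le Cm\sqrt{\Lambda_0}$. Since $\log(MT)\le Cm$, Lemma~\ref{lem:info} bounds the mean squared Hellinger distance by
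\[
CT\big(m^4\kappa+KSm\cdot m^6\Lambda_0\big)\le Cm^7T\kappa=o(1).
\]

In both cases, on average over $\pi'$, the law of the simulated output is within $o(1)$ in total variation of its law under $Q$. The latter does not depend on $\theta$. As $\pi$ is $\eps$-spread, the average probability of success is at most $2/3+0.02+o(1)\le0.8$.\qed

\subsection{Proof of Proposition~\ref{prop:up}}\label{app:upper}

We begin with the geometric step. Measuring progress by split pairs comes from active learning \citep{dasgupta}. Duality between reweightings and directions is used in robust estimation \citep{scv}.

\begin{lemma}\label{lem:split}
Let $A,A'$ be finite nonempty sets, let $F:A\cup A'\to\HH$, and let $\kappa>0$. Suppose that, for all $A_1\subset A$ and $A_1'\subset A'$ of relative size at least $0.9$, the equal mixture $\pi$ of the uniform laws on $A_1$ and $A_1'$ satisfies $\|\Cov_\pi F\|_{(s)}\ge\kappa$. Then the span of the values of $F$ has a subspace $U$ of dimension at most $s$ whose orthogonal projection $P_U$ satisfies
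\[
\|P_U(F(a)-F(a'))\|^2\ge\kappa/3744
\]
for at least a fraction $1/2400$ of the pairs $(a,a')\in A\times A'$.
\end{lemma}

\begin{proof}
We work in the span of the values of $F$ and write $z_{aa'}=F(a)-F(a')$. Call $w:A\times A'\to[0,1]$ \emph{admissible} if its mean is at least $0.99$. Let $M_w$ be the mean of $w(a,a')\,z_{aa'}^{\otimes2}$ over $A\times A'$.

\emph{Every admissible $w$ has $\|M_w\|_{(s)}\ge\kappa/13$.} Let $A_1$ and $A_1'$ be the sets of rows and columns on which $w$ has mean at least $0.9$. Both have relative size at least $0.9$. Fix $(a,a')\in A_1\times A_1'$, and let $(y,y')$ be uniform on $A\times A'$. The product $w(a,y')w(y,y')w(y,a')$ is at least the sum of its factors minus $2$, so its mean is at least $0.79$. Since $z_{aa'}=z_{ay'}-z_{yy'}+z_{ya'}$,
\[
0.79\,z_{aa'}^{\otimes2}\preceq3\,\E\big[w(a,y')z_{ay'}^{\otimes2}+w(y,y')z_{yy'}^{\otimes2}+w(y,a')z_{ya'}^{\otimes2}\big].
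\]
Averaging over $A_1\times A_1'$ shows that the mean of $z_{aa'}^{\otimes2}$ on this set is at most $13M_w$.

That mean equals $\Sigma_1+\Sigma_1'+\Delta^{\otimes2}$, where $\Sigma_1$ and $\Sigma_1'$ are the covariances of $F$ on the two sets and $\Delta$ is the difference of the means. It dominates $\Cov_\pi F=\frac12\Sigma_1+\frac12\Sigma_1'+\frac14\Delta^{\otimes2}$. The claim follows.

\emph{Duality.} By Ky Fan's principle and the minimax theorem, some $P$ with $0\preceq P\preceq I$ and $\tr P\le s$ has $\tr(PM_w)\ge\kappa/13$ for all admissible $w$. At least a fraction $1/100$ of the pairs then satisfy $\langle z_{aa'},Pz_{aa'}\rangle\ge\kappa/13$. Otherwise the indicator of the other pairs would be admissible and would violate the inequality.

\emph{Rounding.} Let $U$ be the span of independent Gaussian vectors $g_1,\dots,g_s$ with law $\mathcal N(0,P)$. Fix $z$ with $q_z=\langle z,Pz\rangle>0$, and put $y=\sum_k\langle g_k,z\rangle g_k\in U$. Then $\langle y,z\rangle/q_z$ has the $\chi^2_s$ law. By the Paley--Zygmund inequality, it is at least $s/2$ with probability at least $1/12$. Also,
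\[
\E\|y\|^2=s(s+1)\|Pz\|^2+s\,q_z\tr P\le3s^2q_z ,
\]
so $\|y\|^2\le72s^2q_z$ with probability at least $23/24$. Therefore, with probability at least $1/24$,
\[
\|P_Uz\|^2\ge\langle y,z\rangle^2/\|y\|^2\ge q_z/288 .
\]
Averaging over the pairs shows that some realization of $U$ works.
\end{proof}

We now specify and analyze SkeIn. Let $\theta^*$ be the true parameter, and let $\theta^\circ\in\Theta_T$ be within $1/T$ of it. Put $\delta=m^{-2}$ and $s=Sm^2$, and fix $\eps>\omega(S,T/b)$. SkeIn uses at most $T/m$ stopped cycles. All of them occur before time $T$ with probability $1-o(1)$.

Split $G(u)$ in \eqref{eq:G} into a martingale and a drift. By \eqref{eq:path} and the bound $\lambda_i(t;\theta)\le B(1+\nu)$, we have, for $\theta\in\CC$ and $\theta_0\in\CC\cup\{0\}$,
\begin{equation}\label{eq:Gmom}
\E_\theta G(u)=\langle u,F(\theta)\rangle,\qquad\E_\theta G(u)^2\le C\|u\|^2,\qquad\text{where }F(\theta)=\Gamma_\theta(\theta-\theta_0).
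\end{equation}

\emph{Step 1: the pilot.} Let $\Pi=\Pi_L$ with $L=\lceil Cm^4\rceil$, and let $(e_k)$ be an orthonormal basis of its range. Over the first $\lfloor T/(2m)\rfloor$ cycles, average the quantities
\[
\sum_i\int_0^\zeta\lambda_i(t;e_k)\lambda_i(t;e_l)\dd t\qquad\text{and}\qquad\sum_i\int_0^\zeta\lambda_i(t;e_k)\dd N_t^i .
\]
Their means are the entries of $\Pi\Gamma_{\theta^*}\Pi$ and $\Pi\Gamma_{\theta^*}\theta^*$. Their variances are bounded, by \eqref{eq:path} and \eqref{eq:Gmom}. By Chebyshev's inequality, both arrays are estimated within $T^{-1/3}$ in Euclidean norm with probability $1-o(1)$.

By Lemma~\ref{lem:gram}, the solution of the empirical normal equations is then within $CT^{-1/3}$ of the $\Gamma_{\theta^*}$-orthogonal projection of $\theta^*$ on the range of $\Pi$. By (A), this projection is within $C\|\theta^*-\Pi\theta^*\|\le\delta/4$ of $\theta^*$.

Let $\theta_0$ be a point of $\Theta_T$ nearest to the solution, chosen arbitrarily if the system is singular. Let $V_0=\Theta_T\cap\Ball(\theta_0,\delta)$. With probability $1-o(1)$, we have $\theta^\circ\in V_0$. We condition on such a pilot.

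\emph{Step 2: $F$ preserves Ky Fan norms.} Let $\bar\theta$ and $\bar\theta+h$ lie in $\CC\cap\Ball(\theta_0,2\delta)$. Since $m^2\delta=1$, Lemma~\ref{lem:gram} gives
\begin{equation}\label{eq:Flin}
\|F(\bar\theta+h)-F(\bar\theta)-\mathcal Jh\|\le C\|h\|^2,\qquad\text{where }\mathcal Ju=\Gamma_{\bar\theta}u+\Gamma'_{\bar\theta}[u](\bar\theta-\theta_0).
\end{equation}
As $\|\mathcal J-\Gamma_{\bar\theta}\|\le C\delta$, both $\mathcal J$ and its inverse have norm at most $C$. In particular, $\|F(\theta^*)-F(\theta^\circ)\|\le C/T$.

Let $\pi$ be an $\eps$-spread prior on $V_0$, with mean $\bar\theta$. Put $h=\theta-\bar\theta$ and $\kappa=\|\Sigma_\pi\|_{(s)}$. The choice of $\eps$ gives $\kappa\ge\|\Sigma_\pi\|_{(S)}>b/T$.

By (A), $\|h-\Pi_Lh\|^2\le4p^2B^2/L$ for all $L$. Set $L_j=\lceil16p^2B^22^j\rceil$. On the event $2^{-j-1}<\|h\|^2\le2^{-j}$, we then have $\|h\|^4\le2^{1-j}\|\Pi_{L_j}h\|^2$. Moreover, $\E_\pi\|\Pi_{L_j}h\|^2\le(1+C2^j/s)\kappa$. Summing over the $j$ with $1/T\le2^{-j}\le8\delta^2$ gives
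\[
\E_\pi\|h\|^4\le C(\delta^2+m/s)\kappa+T^{-2}=o(1)\,\kappa .
\]
By \eqref{eq:Flin} and the seminorm property, $\|\Cov_\pi F\|_{(s)}^{1/2}\ge c\sqrt\kappa-o(1)\sqrt\kappa$. Hence
\begin{equation}\label{eq:transfer}
\|\Cov_\pi F\|_{(s)}\ge cb/T\quad\text{for every $\eps$-spread prior $\pi$ on }V_0 .
\end{equation}

\emph{Step 3: one round.} Let $V\subset V_0$ be the current set of candidates. A round is run on two nonempty sets $A,A'\subset V$, in one of two situations:
\begin{itemize}
\item[(1)] $A=A'=V$, and no ball of radius $\eps$ contains more than half of $V$;
\item[(2)] every point of $A$ is at distance more than $2\eps$ from every point of $A'$.
\end{itemize}
The mixtures in Lemma~\ref{lem:split} give each ball of radius $\eps$ a mass of at most $0.5/0.9$ in case (1), and at most $1/2$ in case (2). They are therefore $\eps$-spread. By \eqref{eq:transfer}, the lemma applies with $\kappa=cb/T$. Choose its subspace $U$ by a fixed rule.

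The round uses $\lceil Cm\rceil$ groups of $n=\lfloor cT/m^4\rfloor$ fresh cycles. For each group, it stores the mean of $G(e)$ for every $e$ in an orthonormal basis of $U$. By linearity, these numbers give the group means of $G(w)$ for all $w\in U$. Let $\operatorname{med}(w)$ be their median, as in \citet{lm}.

Let $\mathcal W$ be the set of vectors obtained by normalizing the nonzero vectors $P_U(F(a)-F(a'))$, for $(a,a')\in A\times A'$. Then $|\mathcal W|\le T^{2d}$. A candidate $\theta\in V$ is kept if and only if
\[
|\operatorname{med}(w)-\langle w,F(\theta)\rangle|\le C_1/\sqrt n\quad\text{for all }w\in\mathcal W,
\]
where $C_1$ is a large constant. By \eqref{eq:Gmom} and Chebyshev's inequality, each group mean is within $C_1/(2\sqrt n)$ of $\langle w,F(\theta^*)\rangle$ with probability at least $3/4$. Hoeffding's inequality and a union bound show that, conditionally on the past, $\theta^\circ$ is discarded with probability at most $1/T$.

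If both $a\in A$ and $a'\in A'$ are kept, then
\[
\|P_U(F(a)-F(a'))\|^2\le4C_1^2/n\le Cm^4/T=o(b/T).
\]
So no pair split by Lemma~\ref{lem:split} survives. Whatever the data, a round multiplies $|A|\,|A'|$ by at most $1-1/2400$.

\emph{Step 4: the sequence of rounds.} Start with $V=V_0$, and repeat the following while $V$ is nonempty. If no ball of radius $\eps$ contains more than half of $V$, run one round of type (1). Otherwise, fix such a ball $\Ball(x,\eps)$ and run rounds of type (2), with
\[
A=V\cap\Ball(x,\eps)\qquad\text{and}\qquad A'=V\setminus\Ball(x,3\eps),
\]
until one of these sets is empty. If $A'$ is empty, return $x$. If not, $V$ has been halved, and the loop continues.

Since $|V_0|\le T^d$, there are $O(m)$ rounds of type (1). There are also $O(m)$ phases of type (2), each with $O(m)$ rounds. The total number of cycles is thus at most $T/m$ if the constant in $n$ is small. With probability $1-o(1)$, $\theta^\circ$ is never discarded. A point $x$ is then returned, and $\|x-\theta^*\|\le3\eps+1/T$.

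\emph{Step 5: memory.} The algorithm keeps a few counters, including the number of events in the current cycle, capped at $m$. Given these, the increment of each accumulator over $(k-1,k]$ depends only on the events in $(k-2,k]$.

Accumulators are stored with precision $T^{-d-4}$ and range $T^{d+4}$, that is, on $O(m)$ bits. Since $\dim U\le T^d$, rounding changes each statistic used above by at most $1/T$, which the thresholds absorb. By \eqref{eq:path}, the expected total variation of an accumulator over one stopped cycle is bounded. Markov's inequality and a union bound then show that an overflow has probability $o(1)$.

The sets $V,A,A'$ and the subspaces are functions of the stored numbers. The pilot takes $O(m^9)$ bits. The rounds take $O(m^2\cdot m\cdot s\cdot m)=O(Sm^6)$ bits. The total is at most $bS$. Letting $\eps$ decrease to $\omega(S,T/b)$ proves \eqref{eq:up}.\qed

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:univ}}

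Assumption (H) implies (A), so Proposition~\ref{prop:up} gives \eqref{eq:up}.

For \eqref{eq:low}, take an $\eps$-spread prior on $\Theta$ with $\eps>1/T$ and $\|\Sigma_\pi\|_{(KS)}\le1/(bT)$. Move each atom to a nearest point of $\Theta_T$. The new prior has at most $T^d$ atoms and is $(\eps-1/T)$-spread. Its Ky Fan norm is at most $2/(bT)+2/T^2\le4/(bT)$.

This prior satisfies (P1) by (H), and hence it satisfies \eqref{eq:radius}. Each $h_{ij}$ is bounded by $B$ and is $\frac12$-H\"older with constant $2B$. So $|h_{ij}|$ is at least half its maximum on an interval of length $c\|h_{ij}\|_\infty^2$. This gives $\|h\|_\infty^4\le C\|h\|^2$, and (P2) follows from \eqref{eq:radius} and Markov's inequality. Proposition~\ref{prop:low} now yields $R(T,S,K)\ge\eps-1/T$.

For the corollary, put $T'=2b^2T$. Then $b'=\lceil\log^{10}T'\rceil\le2b$, so $T'/b'\ge bT$. Applying \eqref{eq:up} at time $T'$ and then \eqref{eq:low} gives
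\[
R(T',2bKS,1)\le3\,\omega(KS,bT)+1/T\le3R(T,S,K)+4/T .
\]
This completes both proofs.\qed

\subsection{Proofs of Proposition~\ref{prop:cm} and Theorem~\ref{thm:lat}}

Two observations serve both proofs. First, a unimodal kernel with values in $[0,B]$ has total variation at most $2B$. Its squared distance to its $L$-cell average is at most $(4L)^{-1}$ times the sum of its squared oscillations on the cells, and hence at most $B^2/L$. So (A) holds for the families considered here.

Second, suppose that a projection $\Pi$ of rank $D$ satisfies $\|\Pi(\theta-\theta')\|^2\ge\eps^2/2$ whenever $\theta,\theta'\in\Theta$ and $\|\theta-\theta'\|>\eps$. Two independent draws from an $\eps$-spread prior $\pi$ on $\Theta$ are more than $\eps$ apart with probability at least $1/3$. Hence $\tr(\Pi\Sigma_\pi)\ge\eps^2/12$, and
\begin{equation}\label{eq:width}
\|\Sigma_\pi\|_{(s)}\ge\min(1,s/D)\,\eps^2/12 .
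\end{equation}

\emph{Completely monotone kernels.} Such a kernel extends analytically to $\{\operatorname{Re}z>0\}$, where it is bounded by $\phi(0)\le B$. On $[2^{-j-1},2^{-j}]$, Cauchy's estimates show that its Taylor polynomial of degree $k$ at the midpoint has error at most $B3^{-k}$. Take $k=\lceil C\log T\rceil$, use these polynomials for $j\le k$, and use zero near the origin. This gives a fixed subspace of dimension $D\le C\log^2T$ that approximates every point of $\Theta$ within $1/(4T)$.

Thus \eqref{eq:width} applies for all $\eps\ge1/T$, and $\omega(1,T/b)^2\le Cb\,T^{-1}\log^2T$. Proposition~\ref{prop:up} with $S=1$ proves Proposition~\ref{prop:cm}.

\emph{Latency kernels: upper bound.} For $\delta\in(0,1)$, the kernels with $\sigma\le\delta^2$ have $L^2$ norm at most $C\delta$. On $\sigma\ge\delta^2$, the parametrization is $C\delta^{-2}$-Lipschitz. So (E) holds, with $d$ depending only on $p$.

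Let $h$ be the difference of two points of $\Theta^\gamma$. Its kernels satisfy $|h_{ij}(x)-h_{ij}(y)|\le C|x-y|^\gamma$. As in the preceding subsection, this implies $\|h\|_\infty\le C\|h\|^{2\gamma/(2\gamma+1)}$, a bound that is trivial for $\gamma=0$.

The functions $h_{ij}$ belong to a family definable in the real field with the exponential and restricted analytic functions. This structure is o-minimal \citep{vdd}, so the number of monotone pieces of $h_{ij}$ is bounded uniformly in the parameters. The total variation of $h_{ij}$ is therefore at most $C\|h\|_\infty$. Its oscillation on a cell is at most $CL^{-\gamma}$. It follows that
\[
\|h-\Pi_Lh\|^2\le CL^{-1-\gamma}\|h\|^{2\gamma/(2\gamma+1)} .
\]
For $\|h\|>\eps$ and $L=\lceil C\eps^{-2/(2\gamma+1)}\rceil$, this is at most $\|h\|^2/2$. Since $\Theta^\gamma$ is bounded, only $\eps\le C$ matters. By \eqref{eq:width}, an $\eps$-spread prior with $\|\Sigma_\pi\|_{(S)}\le b/T$ must then satisfy
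\[
\eps^2\min\big(1,S\eps^{2/(2\gamma+1)}\big)\le Cb/T .
\]
Hence $\omega(S,T/b)^2\le Cb\,r_\gamma(S,T)$, and Proposition~\ref{prop:up} gives the upper bound.

\emph{Latency kernels: lower bound.} Let $s=KS$ and
\[
L=\Big\lceil\min\big((sT)^{1/(2\gamma+2)},\,T^{1/(2\gamma+1)}\big)\Big\rceil,\qquad\sigma=\frac1{4L},\qquad\alpha=\frac{L^{-\gamma}}b .
\]
For $l=1,\dots,L$, let $\phi^l$ be the kernel with this height and width and with latency $(l-\frac12)/L$. Let $\pi$ be uniform on the $L\le T$ parameters with $\phi_{11}=\phi^l$, all other kernels zero and all baselines equal to $1$. These parameters belong to $\Theta^\gamma$.

Within $\sigma/2$ of its center, $\phi^l\ge\alpha/2$, while every other $\phi^{l'}$ is at most $\alpha e^{-6}$. The squared distances between atoms are thus at least $c\alpha^2/L$. So $\pi$ is $\eps$-spread for some $\eps$ with
\[
\eps^2\ge c\alpha^2/L\ge cb^{-2}r_\gamma(s,T).
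\]
We have $\sum_l\phi^l\le C\alpha$ and $\int\phi^l\le C\alpha/L$. The Cauchy--Schwarz inequality then gives $\Sigma_\pi\preceq C\alpha^2L^{-2}I$. Since $\Sigma_\pi$ has rank at most $L$,
\[
\|\Sigma_\pi\|_{(s)}\le Cb^{-2}\min(s,L)L^{-2\gamma-2}\le C/(b^2T)\le4/(bT).
\]
The vector $(\phi^l(x))_l$ has Euclidean norm at most $C\alpha$, and its derivative has norm at most $C\alpha L$. The left side of (P1) is therefore at most
\[
C\alpha^2L^{-1}\min(1,L^2|x-y|^2)\le C\alpha^2|x-y| ,
\]
so (P1) holds. Finally, $\|h\|_\infty\le\alpha\le1/b$ gives (P2). Proposition~\ref{prop:low} concludes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

Let $a=\min(\rho,1/8)$. Take $\mu=1$ and $\phi^k(t)=a(1+k^{-\beta}\cos2\pi kt)$ for $k\ge1$. These kernels are $\beta$-H\"older with constant $1$, and the indices $k\le\lceil T^{1/\beta}\rceil$ form a $1/T$-net.

For $L\ge2$, the uniform prior on $L<k\le2L$ is $cL^{-\beta}$-spread, and its covariance is at most $L^{-2\beta-1}I$. Taking $L=\lceil(bT)^{2/(2\beta+1)}\rceil$ gives the bound on $\omega(bT,bT)$.

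For the bound on $R$, store the first $\lfloor T/m\rfloor$ stopped cycles, with event times rounded to precision $T^{-C}$. For each event, also store the number of earlier events within distance $1$. This takes $O(T\log T)\le bT$ bits.

For distinct points $\theta,\theta'$ of the net, put $w=(\theta'-\theta)/\|\theta'-\theta\|$. The kernel of $w$ is bounded by $2$ and is $CT^{1/\beta}$-Lipschitz on $[0,1]$. The stored data thus determine $G(w)$, with $\theta_0=\theta$, within $1/T$ on each cycle.

Apply the median of means with $\lceil Cm\rceil$ groups. By \eqref{eq:Gmom}, with probability $1-o(1)$, all the numbers $\langle w,\Gamma_{\theta^*}(\theta^*-\theta)\rangle$ are estimated within $\eta=Cm/\sqrt T$. Return a point $\theta$ of the net whose estimates are at most $2\eta$ in absolute value for every $\theta'$. The net point $\theta^\circ$ nearest to $\theta^*$ qualifies. If another point $\theta$ qualifies, then the choice $\theta'=\theta^\circ$ and Lemma~\ref{lem:gram} give $c\|\theta^\circ-\theta\|\le3\eta+C/T$. The error is therefore at most $CT^{-1/2}\log T$.\qed

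\end{document}
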